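\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}

\title{Spectral Gaps and Optimal Relaxation Rates\\ for Finite-State Schr\"odinger Bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the logarithmic potential flow of a finite-state Schr\"odinger bridge and its unit-step discretization, Sinkhorn's algorithm. Benabdallah and Dlala proved that the terminal marginal relaxes exponentially. Their exponent comes from compactness and depends on the target and on the initial potential.

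We identify the largest exponent that is valid for all targets and all initial potentials, and we bound it in terms of the reference chain. If the reference generator $Q$ is reversible for the source law and has spectral gap $\lambda$, this exponent lies between $2\lambda/(\lambda+\Lambda)$ and $4\lambda$. Here $\Lambda$ is the largest logarithmic time derivative of an entry of $e^{tQ}$ at $t=1$. For jump rates of order one and bounded degrees, it is at most of the order of the diameter. The lower bound follows from an inequality for arbitrary positive kernels and source laws, whose constant is optimal.

For a product of $d$ copies of any nontrivial irreducible chain, with a product source, we prove that the optimal exponent is $d^{-1+o(1)}$. Hilbert's projective metric gives only $e^{-cd}$ in this setting. The worst-case number of Sinkhorn iterations needed to reduce the relative entropy by a factor $\varepsilon$ is therefore $d^{1+o(1)}\log(1/\varepsilon)$. The slow targets are built from independent random energy models.
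\end{abstract}

\section{Introduction}\label{sec:intro}

A Schr\"odinger bridge is the law closest in relative entropy to a reference Markov process, under constraints on its two endpoint marginals \cite{Leonard}. On a finite state space it is determined by one terminal potential, usually computed by Sinkhorn's algorithm. The state spaces of interest, such as spaces of sequences, are often very large. One therefore needs convergence rates that can be read from the reference chain and that do not deteriorate with the number of states or with the mass of the rarest target state.

Let $S$ be a finite set with at least two elements, $Q$ an irreducible generator on $S$, $K=e^Q$, and $\mu,\nu$ strictly positive laws on $S$. For $g\in\R^S$ put
\begin{equation}\label{eq:def}
Z_g=Ke^g,\qquad p_g(y|x)=\frac{K(x,y)e^{g(y)}}{Z_g(x)},\qquad \pi_g(x,y)=\mu(x)p_g(y|x),
\end{equation}
and let $m_g$ be the second marginal of $\pi_g$. The bridge corresponds to the solution $g^\star$ of $m_g=\nu$. Benabdallah and Dlala \cite{BD} study the flow
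\begin{equation}\label{eq:flow}
\dot g_t=-\log\frac{m_{g_t}}{\nu}+\E_\nu\Big[\log\frac{m_{g_t}}{\nu}\Big]\one
\qquad\text{on }\mathcal H=\{g:\E_\nu[g]=0\}.
\end{equation}
They call the induced evolution of $m_t=m_{g_t}$ the Schr\"odinger Bridge Onsager Flow (SBOF). Its mobility is the operator $\mathsf K_g=Dm_g$, with Dirichlet form $\mathcal E_g$. Their main estimate is
\begin{equation}\label{eq:BD}
\KL(m_t\|\nu)\le \KL(m_0\|\nu)\,e^{-\omega_{g_0}t}.
\end{equation}
The exponent $\omega_{g_0}>0$ is obtained by minimizing over a compact sublevel set and is not estimated. The first open problem in \cite{BD} is to relate the spectrum of $\mathsf K_g$ to the spectral gap of the reference semigroup.

Up to the gauge, \eqref{eq:flow} is the Sinkhorn flow of Karimi, Hsieh and Krause \cite{KHK}. They prove a rate $O(1/t)$, as L\'eger \cite{Leger} did for the algorithm. Srinivasan and Slotine \cite{SS} describe its Onsager structure and link exponential decay to a logarithmic Sobolev inequality along the trajectory. For matrices, the classical exponential rate valid for all targets comes from Hilbert's projective metric \cite{FL}. It is exponentially small in the projective diameter of $K$, hence exponentially small in $d$ for sequences of length $d$. The local rate is governed by the spectral gap of the optimal coupling \cite{Knight}. For doubly stochastic scaling, He \cite{He} recently proved a global bound in terms of this gap and of the size of the optimal potentials. The global bounds of \cite{QGGU} also involve condition numbers of the scaling. All these quantities depend on the unknown solution. Rates polynomial in the regularization are known in continuous spaces \cite{CDV,CCGT}, where they rest on convexity properties of the cost and the marginals.

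We work with the \emph{uniform Onsager gap}
\begin{equation}\label{eq:gap}
\gamma_*=\inf_{g\in\R^S}\gamma(g),\qquad
\gamma(g)=\min_{f\text{ nonconstant}}\frac{\mathcal E_g(f)}{\Var_{m_g}(f)} .
\end{equation}
It depends only on $\mu$ and $K$. The Poincar\'e inequality of \cite{BD} measures variance under $\nu$. Measuring it under $m_g$ allows the infimum to run over all potentials.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove that $\gamma_*\ge\lambda/(\lambda+\Lambda)$ whenever a $\mu$-reversible generator $L$ with spectral gap $\lambda$ satisfies $LK\le\Lambda K$ entrywise (Theorem~\ref{thm:gap}). The constant is optimal. If $Q$ itself is $\mu$-reversible with gap $\lambda$ and maximal jump rate $q$, then
\[
\frac{\lambda}{\lambda+q+\log(1/\min K)}\le\gamma_*\le 1-e^{-2\lambda}.
\]
This answers the question of \cite{BD}, uniformly in the target.

\item We replace $\omega_{g_0}$ in \eqref{eq:BD} by $2\gamma_*$, with an explicit prefactor, for every $\nu$ and $g_0$. No larger exponent has this property (Theorem~\ref{thm:relax}). The same gap determines, within a factor two, the worst-case exponent of Sinkhorn's algorithm (Theorem~\ref{thm:euler}).

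\item For the product of $d$ copies of a fixed chain and source law, we prove
\[
\frac1{1+ad}\le\gamma_*\le\frac{e^{C\sqrt{\log d}}}{d},
\]
with $a$ and $C$ independent of $d$ (Theorem~\ref{thm:product}). To our knowledge, the lower bound is the first exponential rate in this setting that is polynomial in $d$ for all targets. The upper bound shows that its power of $d$ is exact, although the reference chain has a dimension-free spectral gap.
\end{enumerate}

Section~\ref{sec:setting} collects the facts that we use. Section~\ref{sec:gap} bounds the uniform gap, and Section~\ref{sec:relax} converts it into relaxation estimates. Section~\ref{sec:product} treats product chains. The two constructions showing optimality are carried out in the appendices.

\section{The Semi-Dual Functional and the Onsager Gap}\label{sec:setting}

Unless $Q$ is mentioned, $K$ may be any Markov kernel with positive entries. The bracket $\langle\cdot,\cdot\rangle$ is the Euclidean product, and $\langle\cdot,\cdot\rangle_\mu$ is the product of $L^2(\mu)$.

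\subsection{Known identities}

We take the following facts from \cite[Sections 2--4]{BD}. Their proofs use only the positivity of $K,\mu,\nu$. The functional
\[
\mathcal J(g)=\E_\mu[\log Z_g]-\E_\nu[g]
\]
is invariant under additive constants and has gradient $m_g-\nu$. It has a unique minimizer $g^\star$ in $\mathcal H$, which is the only solution of $m_g=\nu$ there. Its Hessian $\mathsf K_g=Dm_g$ is given by
\begin{equation}\label{eq:onsager}
(\mathsf K_gf)(y)=\sum_zA_g(y,z)\big(f(y)-f(z)\big),\qquad
A_g(y,z)=\sum_x\mu(x)p_g(y|x)p_g(z|x)>0,
\end{equation}
and
\[
\mathcal E_g(f)=\langle f,\mathsf K_gf\rangle=\sum_x\mu(x)\Var_{p_g(\cdot|x)}(f).
\]
The flow \eqref{eq:flow} has a unique global solution. With $h_t=\log(m_t/\nu)$, it satisfies
\begin{gather}
\dot m_t=-\mathsf K_{g_t}h_t,\qquad \frac d{dt}\KL(m_t\|\nu)=-\mathcal E_{g_t}(h_t),\label{eq:diss1}\\
\frac d{dt}\mathcal J(g_t)=-\KL(m_t\|\nu)-\KL(\nu\|m_t).\label{eq:diss2}
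\end{gather}

We measure the distance to the bridge by
\[
\mathcal D(g)=\KL(\pi_{g^\star}\|\pi_g)=\mathcal J(g)-\mathcal J(g^\star),
\]
where the second equality follows from \eqref{eq:def}. When $K=e^Q$, this is also the relative entropy of the two Doob-transformed path measures, because they have the same conditional laws given the endpoints.

\subsection{Maximal correlation}

Write $(P_gf)(x)=\sum_yp_g(y|x)f(y)$. The law of total variance reads
\begin{equation}\label{eq:total}
\Var_{m_g}(f)=\mathcal E_g(f)+\Var_\mu(P_gf).
\end{equation}
Thus $0<\gamma(g)\le1$, and $\sqrt{1-\gamma(g)}$ is the maximal correlation of the two coordinates under $\pi_g$. In particular, $\gamma_*$ is small if some function of the initial state can be read accurately from the terminal state.

\begin{lemma}\label{lem:test}
Let $w:S\to[0,\infty)$ be nonzero, and set $\pi^w(x,y)=\mu(x)K(x,y)w(y)/(Kw)(x)$. For all $\varphi,\psi\in\R^S$,
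\[
\gamma_*\Var_\mu(\varphi)\le\sum_{x,y}\pi^w(x,y)\big(\psi(y)-\varphi(x)\big)^2 .
\]
\end{lemma}

\begin{proof}
By continuity in $w$ we may assume $w=e^g$. Put $\rho=\sqrt{1-\gamma(g)}$, and let $s$ and $t$ be the standard deviations of $\varphi$ under $\mu$ and of $\psi$ under $m_g$. By \eqref{eq:total}, $\operatorname{Cov}_\mu(\varphi,P_g\psi)\le\rho st$. The right-hand side is therefore at least $s^2+t^2-2\rho st\ge(1-\rho^2)s^2$.
\end{proof}

\section{From the Reference Generator to the Onsager Operator}\label{sec:gap}

\subsection{Comparison of Dirichlet forms}

For an irreducible $\mu$-reversible generator $L$, let
\[
\mathcal E^L(\varphi)=\frac12\sum_{x\ne x'}\mu(x)L(x,x')\big(\varphi(x')-\varphi(x)\big)^2 .
\]
Its spectral gap is the largest $\lambda$ with $\mathcal E^L\ge\lambda\Var_\mu$.

\begin{theorem}\label{thm:gap}
Let $L$ be an irreducible $\mu$-reversible generator with spectral gap $\lambda$. Assume that, for some $\Lambda>0$,
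\begin{equation}\label{eq:harnack}
(LK)(x,y)\le\Lambda K(x,y),\qquad x,y\in S.
\end{equation}
Then $\mathcal E^L(P_gf)\le\Lambda\,\mathcal E_g(f)$ for all $f,g\in\R^S$. Consequently,
\begin{equation}\label{eq:main-gap}
\gamma_*\ge\frac{\lambda}{\lambda+\Lambda}.
\end{equation}
\end{theorem}

For $L=Q$, condition \eqref{eq:harnack} bounds $\partial_t\log e^{tQ}(x,y)$ from above, in the manner of Hamilton's estimates for the heat equation \cite{Hamilton}. Heat kernel estimates and Poincar\'e inequalities were combined by Han and Zhu \cite{HZ} to prove strong concavity of a semi-dual functional under Ricci curvature bounds. The argument below needs no curvature, and no bound on the ratios $K(x',y)/K(x,y)$ enters the result.

\begin{proof}
Write $Z=Z_g$, $\varphi=P_gf$ and $W(x)=Z(x)\Var_{p_g(\cdot|x)}(f)$, so that $\mathcal E_g(f)=\langle W,1/Z\rangle_\mu$. For every constant $c$,
\[
K\big[e^g(f-c)^2\big]=W+Z(\varphi-c)^2 .
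\]
By \eqref{eq:harnack}, applying $\Lambda-L$ to this function gives a nonnegative function. Evaluating at $x$ and choosing $c=\varphi(x)$, we get
\begin{equation}\label{eq:super}
(\Lambda-L)W\ge U,\qquad U(x)=\sum_{x'\ne x}L(x,x')Z(x')\big(\varphi(x')-\varphi(x)\big)^2 .
\end{equation}
The resolvent $G=(\Lambda-L)^{-1}=\int_0^\infty e^{-\Lambda t}e^{tL}\,dt$ preserves positivity and is self-adjoint in $L^2(\mu)$. Hence $W\ge GU$, and
\[
\mathcal E_g(f)\ge\langle U,G(1/Z)\rangle_\mu .
\]

Condition \eqref{eq:harnack} also gives $LZ\le\Lambda Z$, and so $e^{tL}Z\le e^{\Lambda t}Z$. By Jensen's inequality,
\[
e^{tL}(1/Z)\ge\frac1{e^{tL}Z}\ge\frac{e^{-\Lambda t}}{Z}.
\]
Integrating in $t$ yields $G(1/Z)\ge1/(2\Lambda Z)$. Therefore
\[
\mathcal E_g(f)\ge\frac1{2\Lambda}\sum_{x\ne x'}\mu(x)L(x,x')\frac{Z(x')}{Z(x)}\big(\varphi(x')-\varphi(x)\big)^2 .
\]
By reversibility, the ratio in this sum can be replaced by $\frac12\big(Z(x')/Z(x)+Z(x)/Z(x')\big)$, which is at least one. This proves $\mathcal E_g(f)\ge\mathcal E^L(\varphi)/\Lambda$. Finally, \eqref{eq:total} gives $\Var_{m_g}(f)\le(1+\Lambda/\lambda)\mathcal E_g(f)$.
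\end{proof}

The theorem applies to every pair $(\mu,K)$. Indeed, the generator $L\varphi=\E_\mu[\varphi]-\varphi$ has gap one, and it gives
\[
\gamma_*\ge\min_{x,y}\frac{K(x,y)}{\sum_z\mu(z)K(z,y)}>0 .
\]
Much better bounds come from generators that follow the geometry of $Q$.

\subsection{Explicit constants}

Let $K=e^Q$ with $Q$ irreducible, and set
\[
\Lambda_Q=\max_{x,y}\frac{(QK)(x,y)}{K(x,y)},\qquad q=\max_x|Q(x,x)|.
\]
Let $q_{\min}$ be the smallest positive entry of $Q$, and let $\diam$ be the diameter of its directed transition graph.

\begin{corollary}\label{cor:generator}
One has
\begin{equation}\label{eq:Lambda}
\Lambda_Q\le\min\Big\{q+\log\frac1{\min K},\ \ 2q+\Big(4+\log\frac q{q_{\min}}\Big)\diam\Big\}.
\end{equation}
\begin{enumerate}
\item[(i)] If $Q$ is $\mu$-reversible with spectral gap $\lambda$, then
\[
\frac\lambda{\lambda+\Lambda_Q}\le\gamma_*\le1-e^{-2\lambda}.
\]
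\item[(ii)] Let $\mu$ be arbitrary. If the Metropolis generator with off-diagonal rates
\[
L(x,x')=\min\{Q(x,x'),\ \mu(x')Q(x',x)/\mu(x)\}
\]
is irreducible with gap $\lambda_\mu$, then $\gamma_*\ge\lambda_\mu/(\lambda_\mu+q+\Lambda_Q)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Fix $x,y$. The matrix $Q+qI$ is nonnegative, so
\[
F(s)=qe^s+\log\big(e^{e^sQ}(x,y)\big)=\log\sum_{n\ge0}\frac{e^{ns}}{n!}(Q+qI)^n(x,y)
\]
is convex. Since $F(s)\le qe^s$, we obtain, for $s>0$,
\begin{equation}\label{eq:convex}
q+\frac{(QK)(x,y)}{K(x,y)}=F'(0)\le\frac{qe^s-F(0)}s .
\end{equation}
The choice $s=1$ and the bound $F(0)\ge q+\log\min K$ give the first estimate in \eqref{eq:Lambda}.

For the second, let $r$ be the distance from $x$ to $y$. The term $n=r$ gives $-F(0)\le r\log(r/q_{\min})$, read as $0$ if $r=0$. Take $s=1+\log\max\{1,r/q\}$. Then the right-hand side of \eqref{eq:convex} is at most $e\max\{q,r\}+r+r\log(q/q_{\min})$, which proves \eqref{eq:Lambda}.

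The lower bound in (i) is Theorem~\ref{thm:gap} with $L=Q$. For the upper bound take $g=0$, for which $m_g=\mu$ and $P_g=e^Q$. Then \eqref{eq:total} gives $\gamma(0)=1-e^{-2\lambda}$. In (ii), $L$ is $\mu$-reversible and $LK\le(Q+qI)K\le(q+\Lambda_Q)K$.
\end{proof}

For example, take the walk with unit edge rates and a uniform source. On a family of bounded-degree expanders, $\gamma_*\ge c/\log|S|$. On the $n\times n$ grid, $\gamma_*\ge cn^{-3}$.

\begin{proposition}\label{prop:constant}
For every $\varepsilon>0$ there are $S,\mu,K,L,\Lambda$ satisfying the hypotheses of Theorem~\ref{thm:gap} with $\gamma_*\le(1+\varepsilon)\lambda/(\lambda+\Lambda)$.
\end{proposition}

The example, given in Appendix~\ref{app:constant}, is a resolvent kernel. For kernels $e^Q$ with $L=Q$, at most a factor two could be gained in \eqref{eq:main-gap}, whatever the value of $\lambda$. To see this, take $Q\varphi=\lambda(\E_\mu[\varphi]-\varphi)$. Then $\Lambda_Q=\lambda/(e^\lambda-1)$, and Corollary~\ref{cor:generator}(i) reads $1-e^{-\lambda}\le\gamma_*\le1-e^{-2\lambda}$.

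\section{Global Relaxation at the Optimal Rate}\label{sec:relax}

\subsection{Entropic stability}

The uniform gap controls the entropy of the whole coupling by that of its terminal marginal. Deducing linear convergence from such an estimate is the strategy of \cite{CCGT}. In the language of \cite{AKL}, the estimate is a relative strong convexity.

\begin{lemma}\label{lem:stability}
For every positive law $\nu$ and every $g\in\mathcal H$, one has $\gamma_*\mathcal D(g)\le\KL(\nu\|m_g)$.
\end{lemma}

\begin{proof}
By the facts of Section~\ref{sec:setting}, applied to each positive target, $g\mapsto m_g$ is a bijection from $\mathcal H$ onto the open simplex. Its differential is invertible, so it is a diffeomorphism. Put $\delta=\nu-m_g$ and $\nu_s=m_g+s\delta$, and let $f_s\in\mathcal H$ solve $m_{f_s}=\nu_s$ for $0\le s\le1$. Consider
\[
D(s)=\KL(\pi_{f_s}\|\pi_g)=\langle\nu_s,f_s-g\rangle-\E_\mu\big[\log(Z_{f_s}/Z_g)\big].
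\]
The gradient of $f\mapsto\E_\mu[\log Z_f]$ is $m_f$, so $D'(s)=\langle\delta,f_s-g\rangle$. Since $\mathsf K_{f_s}\dot f_s=\delta$, we get $D''(s)=\langle\delta,\dot f_s\rangle=\mathcal E_{f_s}(\dot f_s)$. As $\delta$ has total mass zero, the Cauchy--Schwarz inequality and \eqref{eq:gap} give
\[
D''(s)^2\le\Var_{\nu_s}(\dot f_s)\sum_y\frac{\delta(y)^2}{\nu_s(y)}
\le\frac{D''(s)}{\gamma_*}\,\frac{d^2}{ds^2}\KL(\nu_s\|m_g).
\]
Both $D(s)$ and $\KL(\nu_s\|m_g)$ vanish with their first derivatives at $s=0$. Integrating twice proves the lemma.
\end{proof}

\subsection{The flow}

The Lyapunov functional that gives the exact exponent is the reversed $\chi^2$-divergence
\[
\chi^2(\nu\|m)=\sum_y\frac{(\nu(y)-m(y))^2}{m(y)}=\Var_m(\nu/m).
\]

\begin{theorem}\label{thm:relax}
Let $0<\gamma\le\gamma_*$, for instance $\gamma=\lambda/(\lambda+\Lambda)$ with $\lambda,\Lambda$ as in Theorem~\ref{thm:gap}. For every positive law $\nu$, every $g_0\in\mathcal H$ and every $t>0$, the solution of \eqref{eq:flow} satisfies
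\begin{align}
\chi^2(\nu\|m_t)&\le\chi^2(\nu\|m_0)\,e^{-2\gamma t},\label{eq:chi}\\
\KL(m_t\|\nu)&\le\Big(\frac12+\max_y\log\frac{m_0(y)}{\nu(y)}\Big)\chi^2(\nu\|m_0)\,e^{-2\gamma t},\label{eq:KL2}
\end{align}
and
\begin{equation}\label{eq:KL1}
\mathcal D(g_t)\le\mathcal D(g_0)\,e^{-\gamma t},\qquad
\KL(m_t\|\nu)\le\frac{\gamma\,\mathcal D(g_0)}{e^{\gamma t}-1}.
\end{equation}
Conversely, for every $\omega>2\gamma_*$ there are $\nu$ and $g_0$ such that $e^{\omega t}\KL(m_t\|\nu)\to\infty$.
\end{theorem}

The prefactor in \eqref{eq:KL1} is insensitive to rare states. Since $\pi_{g^\star}$ minimizes $\KL(\cdot\|\pi_0)$ over the couplings of $\mu$ and $\nu$, the initial potential $g_0=0$ satisfies
\begin{equation}\label{eq:D0}
\mathcal D(0)\le\KL(\mu\otimes\nu\|\pi_0)\le\log(1/\min K)\qquad\text{for every }\nu.
\end{equation}

\begin{proof}
\emph{Proof of \eqref{eq:chi}.} The Cauchy--Schwarz inequality for $\int_a^be^{-s}ds$ gives the Stroock--Varopoulos type inequality
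\[
(e^{-2a}-e^{-2b})(b-a)\ge2(e^{-a}-e^{-b})^2,\qquad a,b\in\R .
\]
Using it on each pair of states, together with \eqref{eq:onsager} and \eqref{eq:diss1}, we find
\[
\frac d{dt}\chi^2(\nu\|m_t)=\langle e^{-2h_t},\mathsf K_{g_t}h_t\rangle
\le-2\mathcal E_{g_t}(e^{-h_t})\le-2\gamma\Var_{m_t}(e^{-h_t}).
\]
The last variance is $\chi^2(\nu\|m_t)$, and \eqref{eq:chi} follows.

\emph{Proof of \eqref{eq:KL2}.} By \eqref{eq:onsager} and \eqref{eq:diss1}, $\dot h_t(y)\le0$ whenever $y$ maximizes $h_t$. Hence $\max h_t$ is nonincreasing, and $m_t/\nu\le R:=\max(m_0/\nu)$, where $R\ge1$. For $0<r\le R$, Taylor's formula gives
\[
r\log r-r+1=\frac{(r-1)^2}r\int_0^1\frac{(1-s)r}{1-s+sr}\,ds
\le\frac{(r-1)^2}r\int_0^1(1-s)\min\{R,1/s\}\,ds .
\]
The last integral equals $\log R+1/(2R)$. Take $r=m_t/\nu$, integrate against $\nu$, and use \eqref{eq:chi}.

\emph{Proof of \eqref{eq:KL1}.} By \eqref{eq:diss2} and Lemma~\ref{lem:stability}, $\frac d{dt}\mathcal D(g_t)\le-\gamma\mathcal D(g_t)-\KL(m_t\|\nu)$. Thus
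\[
e^{\gamma t}\mathcal D(g_t)+\int_0^te^{\gamma s}\KL(m_s\|\nu)\,ds\le\mathcal D(g_0).
\]
Both bounds follow, because $\KL(m_s\|\nu)$ is nonincreasing.

\emph{Optimality.} Choose $g$ with $\bar\gamma:=\gamma(g)<\omega/2$ and let $\nu=m_g$. Then $g^\star-g$ is constant. Equip $\mathcal H$ with the norm of $L^2(\nu)$. The operator $B=\operatorname{Diag}(\nu)^{-1}\mathsf K_{g^\star}$ is self-adjoint on $\mathcal H$, and its smallest eigenvalue is $\bar\gamma$. Let $f$ be a corresponding unit eigenvector. Near the origin, $z_t=g_t-g^\star$ satisfies
\[
\|\dot z_t+Bz_t\|\le C\|z_t\|^2 .
\]
Take $z_0=\varepsilon f$, with $\varepsilon>0$ small and $C\varepsilon\le\bar\gamma/4$. Then $\|z_t\|\le\varepsilon e^{-3\bar\gamma t/4}$, and so
\[
e^{\bar\gamma t}\langle z_t,f\rangle_\nu\ge\varepsilon-C\varepsilon^2\int_0^\infty e^{-\bar\gamma s/2}\,ds\ge\frac\varepsilon2 .
\]
Since $\KL(m_{g^\star+z}\|\nu)=\frac12\|Bz\|^2+O(\|z\|^3)$, there is $c>0$ with $\KL(m_t\|\nu)\ge ce^{-2\bar\gamma t}$ for large $t$.
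\end{proof}

\begin{remark}
The prefactor in \eqref{eq:BD} has to change if the exponent is to be independent of $g_0$. Take $g_0=s(\one_{\{y\}}-\nu(y))$ and let $s\to\infty$. Then $m_0\to\delta_y$, so $\KL(m_0\|\nu)\to\log(1/\nu(y))>0$, while $\mathcal E_{g_0}(h_0)\le\Var_{m_0}(h_0)\to0$. By \eqref{eq:diss1} at $t=0$, any exponent $\omega_{g_0}$ for which \eqref{eq:BD} holds tends to zero.
\end{remark}

\subsection{Euler discretization and Sinkhorn's algorithm}

Let $(g_k)$ be the explicit Euler scheme for \eqref{eq:flow} with step $\tau\in(0,1]$. For $\tau=1$, one step is a full Sinkhorn iteration.

\begin{theorem}\label{thm:euler}
For every $k\ge1$,
\[
(1-\tau\gamma_*)^{2k}\le\sup_{\nu,\ g_0\ne g^\star}\frac{\mathcal D(g_k)}{\mathcal D(g_0)}\le(1-\tau\gamma_*)^k .
\]
\end{theorem}

\begin{proof}
Write $m=m_{g_k}$. Up to a constant, $g_{k+1}=g_k+\tau\log(\nu/m)$. By Jensen's inequality,
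\begin{align*}
\mathcal J(g_{k+1})-\mathcal J(g_k)&=\E_\mu\big[\log P_{g_k}\big((\nu/m)^\tau\big)\big]-\tau\KL(\nu\|m)\\
&\le\log\E_m\big[(\nu/m)^\tau\big]-\tau\KL(\nu\|m)\le-\tau\KL(\nu\|m).
\end{align*}
Lemma~\ref{lem:stability} now gives the upper bound.

For the lower bound, take any $g$, and define $\nu,\bar\gamma,f$ as in the preceding proof. If $g_0=g^\star+\varepsilon f$, then $g_k=g^\star+\varepsilon(1-\tau\bar\gamma)^kf+O(\varepsilon^2)$ for fixed $k$. Since $\mathcal D(g^\star+z)=\frac12\mathcal E_{g^\star}(z)+O(\|z\|^3)$, the ratio tends to $(1-\tau\bar\gamma)^{2k}$ as $\varepsilon\to0$. It remains to let $\bar\gamma$ approach $\gamma_*$.
\end{proof}

\section{Product Chains and the Dependence on Dimension}\label{sec:product}

Fix an irreducible generator $Q_\circ$ on a finite set $S_\circ$ with at least two elements, and a positive law $\mu_\circ$ on $S_\circ$. Neither reversibility nor stationarity is assumed. Let the $d$ coordinates evolve independently:
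\[
S=S_\circ^d,\qquad \mu=\mu_\circ^{\otimes d},\qquad K=K_\circ^{\otimes d},\qquad K_\circ=e^{Q_\circ}.
\]
This covers the random walks on Hamming graphs. The target remains an arbitrary positive law on $S$. Set
\[
a=\max_{x,y\in S_\circ}\frac{\sum_z\mu_\circ(z)K_\circ(z,y)}{K_\circ(x,y)}-1 .
\]
This number is positive, because the invertible matrix $K_\circ$ has a nonconstant column. For uniform bits flipping at rate $\vartheta$, one finds $a=1/(e^{2\vartheta}-1)$.

\begin{theorem}\label{thm:product}
There is $C=C(Q_\circ,\mu_\circ)$ such that, for all $d\ge2$,
\[
\frac1{1+ad}\le\gamma_*\le\frac{e^{C\sqrt{\log d}}}d .
\]
\end{theorem}

For the upper bound we count the occurrences of one letter in half of the initial state. This count has fluctuations of order $\sqrt d$. We construct a potential under which the terminal state reveals it up to an error $d^{o(1)}$. The main step is the following statement, in which $|u|=\sum_iu_i$.

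\begin{proposition}\label{prop:counter}
For each $\beta\in(0,1]$ there is $C_\beta$ with the following property. Let $n\ge3$ and let $\sigma$ be a law on $\{0,1\}^n$. Then there are functions $F_0,\dots,F_n$ on $\{0,1\}^n$, not all zero, such that each $F_j$ is a finite nonnegative combination of the exponentials $u\mapsto e^{\langle v,u\rangle}$ with $v\in[-\beta,\beta]^n$, and
\begin{equation}\label{eq:counter}
\sum_u\sigma(u)\,\frac{\sum_j(j-|u|)^2F_j(u)}{\sum_jF_j(u)}\le e^{C_\beta\sqrt{\log n}} .
\end{equation}
\end{proposition}

Appendix~\ref{app:counter} contains the proof, whose idea is as follows. In a random energy model with weights $e^{\xi+\langle v,u\rangle}$, the exponent $\xi+\langle v,u\rangle$ of a sampled state has bounded fluctuations. We choose the slopes $v$ in a shifted lattice $b(\mathbb Z^n-\theta\one)$. The fractional part of $\xi/b$ is then a noisy measurement of $\theta|u|$ modulo one. Independent measurements at dyadic frequencies $\theta$ locate $|u|$. Each slope is large only on a sparse set of coordinates, so their sum stays bounded.

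\begin{proof}[Proof of Theorem~\ref{thm:product}]
\emph{Lower bound.} Let $L$ resample each coordinate from $\mu_\circ$ at rate one. It is $\mu$-reversible with gap one, and
\[
\frac{(LK)(x,y)}{K(x,y)}=\sum_{i=1}^d\Big(\frac{\sum_z\mu_\circ(z)K_\circ(z,y_i)}{K_\circ(x_i,y_i)}-1\Big)\le ad .
\]
Theorem~\ref{thm:gap} gives the claim.

\emph{Upper bound.} Since $\gamma_*\le1$, it suffices to treat large $d$. Fix a letter $o\in S_\circ$. The matrix $K_\circ$ is invertible and $K_\circ^{-1}\one=\one$. Hence there is $\beta\in(0,1]$ with
\begin{equation}\label{eq:cone}
K_\circ^{-1}\exp(s\one_{\{o\}})\ge0\qquad\text{for }|s|\le\beta .
\end{equation}
Let $n=\lfloor d/2\rfloor$, and write $x=(x',x'')$ with $x'\in S_\circ^n$. Define $u(x')\in\{0,1\}^n$ by $u_i=\one_{\{o\}}(x_i)$. Apply Proposition~\ref{prop:counter} with $\sigma$ the law of $u$ under $\mu$. Taking tensor products and nonnegative combinations in \eqref{eq:cone}, we obtain functions $w_j\ge0$ on $S_\circ^n$ such that
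\[
(K_\circ^{\otimes n}w_j)(x')=F_j(u(x')),\qquad 0\le j\le n .
\]

We use the other coordinates to record the index $j$. Split them into $M=\lceil\log_2(n+1)\rceil$ blocks, each of length at least $\lfloor n/M\rfloor$. Let $\psi(y'')$ be the integer whose $M$ binary digits are the parities of the numbers of letters $o$ in these blocks. Under $K_\circ^{\otimes(d-n)}(x'',\cdot)$ the digits are independent. Each takes either value with a probability that differs from $1/2$ by at most $\rho^{\lfloor n/M\rfloor}/2$, where $\rho=\max_x|1-2K_\circ(x,o)|<1$. For large $d$ it follows that
\[
\kappa_j(x''):=K_\circ^{\otimes(d-n)}\big(x'',\{\psi=j\}\big)\in[2^{-M-1},2^{-M+1}]
\]
for all $x''$ and all $0\le j\le n$.

Define $w(y)=w_{\psi(y'')}(y')$ if $\psi(y'')\le n$, and $w(y)=0$ otherwise. Under $\pi^w$, the conditional probability of $\{\psi=j\}$ given $x$ is
\[
\frac{F_j(u)\kappa_j(x'')}{\sum_lF_l(u)\kappa_l(x'')}\le\frac{4F_j(u)}{\sum_lF_l(u)},\qquad u=u(x').
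\]
Lemma~\ref{lem:test} with $\varphi(x)=|u(x')|$, together with \eqref{eq:counter}, gives
\[
\gamma_*\,n\,\mu_\circ(o)\big(1-\mu_\circ(o)\big)\le4e^{C_\beta\sqrt{\log n}} .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:product}
In the product setting, the flow started from $g_0=0$ satisfies, for every positive target,
\[
\KL(m_t\|\nu)\le\frac{a^{-1}\log(1/\min K_\circ)}{e^{t/(1+ad)}-1},\qquad t>0 .
\]
For $0<\varepsilon\le1/2$, let $k(\varepsilon)$ be the least number $k$ of Sinkhorn iterations that guarantees $\mathcal D(g_k)\le\varepsilon\mathcal D(g_0)$ for all $\nu$ and $g_0$. Then, for large $d$,
\[
\tfrac14\,d\,e^{-C\sqrt{\log d}}\log(1/\varepsilon)\le k(\varepsilon)\le\big\lceil(1+ad)\log(1/\varepsilon)\big\rceil .
\]
\end{corollary}

\begin{proof}
The first bound follows from \eqref{eq:KL1} and \eqref{eq:D0} with $\gamma=1/(1+ad)$. The second follows from Theorems~\ref{thm:euler} and~\ref{thm:product}, since $e^{-2\gamma_*}\le1-\gamma_*\le e^{-\gamma_*}$ once $\gamma_*\le1/2$.
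\end{proof}

\begin{remark}
The lower bound does not require a product source. For any positive $\mu$, let $L$ be its Glauber dynamics, in which each coordinate is resampled from its conditional law at rate one. Then \eqref{eq:harnack} holds with $\Lambda=a'd$, where $a'=\max_{x,y,z}K_\circ(z,y)/K_\circ(x,y)-1$. If $L$ has gap $\lambda$, we get $\gamma_*\ge\lambda/(\lambda+a'd)$.
\end{remark}

\section{Conclusion and Perspectives}

The best relaxation exponent of the SBOF that is uniform in the target and the initial potential is $2\gamma_*$. It is controlled by a spectral gap and by one logarithmic derivative of the reference kernel. For product chains it is $d^{-1+o(1)}$. The hypercube with unit flip rates has a dimension-free spectral gap and a dimension-free positive lower bound on its entropic Ricci curvature \cite{EM}. Neither property of the reference chain can therefore guarantee a dimension-free rate for all targets.

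Three questions remain. First, we do not know whether the factor $e^{C\sqrt{\log d}}$ in Theorem~\ref{thm:product} can be replaced by a constant. Second, our slow targets are irregular, and it would be useful to identify classes of targets on which the rate is dimension-free. Third, \eqref{eq:harnack} forces each nonzero column of $K$ to be positive, so kernels with structural zeros need a different argument.

\appendix

\section{Construction of the Slow Potentials}\label{app:counter}

We prove Proposition~\ref{prop:counter}. Two ideas are borrowed. One is the invariance under random shifts of Ruelle's Poisson form of the random energy model \cite{Ruelle}. The other is the dyadic decoding used in Kitaev's phase estimation \cite{Kitaev}.

We use the mapping and marking theorems for Poisson processes, and two standard identities \cite[Chapters 3--5]{LP}. If $\Pi$ is a Poisson process with diffuse $\sigma$-finite intensity $I$, then
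\[
\E\, e^{-\sum_{z\in\Pi}f(z)}=\exp\Big(-\int(1-e^{-f})\,dI\Big),\qquad
\E\sum_{z\in\Pi}h(z,\Pi)=\int\E\,h(z,\Pi\cup\{z\})\,I(dz).
\]
The first holds for $f\ge0$. The second is the Mecke formula, valid for nonnegative or integrable $h$.

\subsection{A single phase measurement}

Fix $b\in(0,1]$ and $\theta\in(0,1)$. Let $\varrho$ be the law of
\begin{equation}\label{eq:slope}
v=b(\zeta-\theta\one)\in\R^n,
\end{equation}
where $\zeta_1,\dots,\zeta_n$ are independent Bernoulli variables with parameter
\[
p=\frac{e^{\theta b/2}-1}{e^{b/2}-1}\in(0,\theta].
\]
The bound $p\le\theta$ follows from convexity, and $p$ is chosen so that $\E e^{v_i/2}=1$. Let $\Pi$ be a Poisson process of pairs $(v,\xi)\in\R^n\times\R$ with intensity $\varrho(dv)\,e^{-\xi/2}d\xi$. For $u\in\{0,1\}^n$, set
\[
\mathcal Z(u)=\sum_{(v,\xi)\in\Pi}e^{\xi+\langle v,u\rangle}.
\]
To \emph{sample at $u$} means to draw $\Pi$ and then to select one of its points, with probabilities $e^{\xi+\langle v,u\rangle}/\mathcal Z(u)$. We write $\mathbb P_u$ and $\E_u$ for probabilities and expectations over both steps.

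\begin{lemma}\label{lem:phase}
Almost surely, $0<\mathcal Z(u)<\infty$ for all $u$. The selected point satisfies
\[
\mathbb P_u(\zeta_i=1)\le2\theta\quad(1\le i\le n),\qquad
\E_u\,e^{2\pi\ii\xi/b}=\alpha_b\,e^{2\pi\ii\theta|u|},
\]
where $\alpha_b\in\mathbb C$ depends only on $b$ and $|\alpha_b|^2\ge e^{-6\pi^2/b}$.
\end{lemma}

\begin{proof}
Fix $u$ and put $\eta=\xi+\langle v,u\rangle$. The points $(v,\eta)$ form a Poisson process with intensity $\varrho_u(dv)\,e^{-\eta/2}d\eta$, where $\varrho_u(dv)=e^{\langle v,u\rangle/2}\varrho(dv)$. Since $u_i\in\{0,1\}$ and $\E e^{v_i/2}=1$, the measure $\varrho_u$ is a probability. Thus the $\eta$'s form a Poisson process with intensity $e^{-\eta/2}d\eta$, and the $v$'s are independent marks with law $\varrho_u$. For $\mathcal Z=\mathcal Z(u)=\sum e^\eta$ and $s>0$,
\[
\E e^{-s\mathcal Z}=\exp\Big(-\int_\R(1-e^{-se^\eta})e^{-\eta/2}\,d\eta\Big)=e^{-c\sqrt s},\qquad c=2\sqrt\pi .
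\]
Letting $s\to0$ and $s\to\infty$ shows that $0<\mathcal Z<\infty$ almost surely.

The selection probabilities depend only on the $\eta$'s. The selected mark therefore has law $\varrho_u$, and
\[
\mathbb P_u(\zeta_i=1)=p\,e^{u_ib(1-\theta)/2}\le2\theta .
\]

Let $\omega=2\pi/b$. The Mecke formula and the identity $1/z=\int_0^\infty e^{-sz}ds$ give, for the selected point,
\begin{align*}
\alpha_b:=\E_ue^{\ii\omega\eta}
&=\int_\R e^{(1/2+\ii\omega)\eta}\,\E\frac1{e^\eta+\mathcal Z}\,d\eta
=\int_0^\infty e^{-c\sqrt s}\int_\R e^{(1/2+\ii\omega)\eta-se^\eta}\,d\eta\,ds\\
&=\Gamma(\tfrac12+\ii\omega)\int_0^\infty s^{-1/2-\ii\omega}e^{-c\sqrt s}\,ds
=\frac{c^{2\ii\omega}}{\sqrt\pi}\,\Gamma(\tfrac12+\ii\omega)\,\Gamma(1-2\ii\omega).
\end{align*}
The same computation with $\omega=0$ shows that the integrals converge absolutely. By the reflection formula,
\[
|\alpha_b|^2=\frac1{\cosh(\pi\omega)}\cdot\frac{2\pi\omega}{\sinh(2\pi\omega)}\ge e^{-3\pi\omega}=e^{-6\pi^2/b}.
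\]
Finally, \eqref{eq:slope} gives $\xi/b=\eta/b-\langle\zeta,u\rangle+\theta|u|$, and $\langle\zeta,u\rangle$ is an integer.
\end{proof}

\subsection{Superposition of measurements}

Let $n\ge3$ and choose
\[
k=\lceil\sqrt{\log n}\,\rceil,\qquad b=\frac\beta k,\qquad
r=\big\lceil48\,e^{6\pi^2/b}\log n\big\rceil,\qquad H=\lceil\log_2n\rceil .
\]
Note that $H+1\le n$. The frequencies are
\[
\theta_h=\frac{2^{-h}n^{-3/k}}{4r},\qquad 0\le h\le H .
\]
They satisfy
\begin{equation}\label{eq:param}
r\sum_h\theta_h\le\tfrac12n^{-3/k},\qquad n\theta_H\le\tfrac14,\qquad
\theta_0^{-1}\le e^{C'_\beta\sqrt{\log n}},
\end{equation}
with $C'_\beta$ depending only on $\beta$.

For $0\le h\le H$ and $1\le l\le r$, let $\Pi_{h,l}$ be independent processes as above, with parameters $(b,\theta_h)$. A \emph{tuple} $\mathbf z$ consists of one point $(v^{h,l},\xi^{h,l})$ from each process. Put
\[
V(\mathbf z)=\sum_{h,l}v^{h,l},\qquad \Xi(\mathbf z)=\sum_{h,l}\xi^{h,l}.
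\]
Given the processes and $u$, let $G_u$ be the law on the countable set of tuples with
\[
G_u(\mathbf z)\propto e^{\Xi(\mathbf z)+\langle V(\mathbf z),u\rangle}.
\]
The weights factorize, so their sum is finite and $G_u$ is a product measure. We again write $\mathbb P_u$ for the law obtained by drawing the processes and then drawing $\mathbf z$ from $G_u$. Under $\mathbb P_u$, the components of $\mathbf z$ are independent samples at $u$.

Call $\mathbf z$ \emph{admissible} if $N_i=\sum_{h,l}\zeta_i^{h,l}\le k$ for every $i$. In that case
\[
V_i(\mathbf z)=b\Big(N_i-r\sum_h\theta_h\Big)\in[-\beta,\beta].
\]
Admissible tuples exist almost surely, because each process has points with $\zeta=0$. A union bound over $i$ and over sets of $k$ indices $(h,l)$, with Lemma~\ref{lem:phase} and \eqref{eq:param}, gives
\begin{equation}\label{eq:bad}
\mathbb P_u(\mathbf z\text{ is not admissible})\le n\Big(2r\sum_h\theta_h\Big)^k\le n^{-2}.
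\end{equation}

\subsection{Decoding}

Define
\[
T_h(\mathbf z)=\frac1{r\alpha_b}\sum_{l=1}^re^{2\pi\ii\xi^{h,l}/b}.
\]
Call $j\in\{0,\dots,n\}$ \emph{compatible} with $\mathbf z$ if $|T_h(\mathbf z)-e^{2\pi\ii\theta_hj}|<1/2$ for all $h$. Let $J(\mathbf z)$ be the smallest compatible $j$, or $0$ if there is none. This rule does not involve $u$.

By Lemma~\ref{lem:phase}, $\E_uT_h=e^{2\pi\ii\theta_h|u|}$. Hoeffding's inequality states that the mean of $r$ independent variables in $[-1,1]$ deviates from its expectation by at least $t$ with probability at most $2e^{-rt^2/2}$. Apply it to the real and imaginary parts of $\alpha_bT_h$, with $t=|\alpha_b|/\sqrt8$. We obtain
\begin{equation}\label{eq:fail}
\mathbb P_u(|u|\text{ is not compatible})\le4(H+1)e^{-r|\alpha_b|^2/16}\le4n^{-2}.
\end{equation}

Suppose that $|u|$ is compatible, and put $\delta=\big|J(\mathbf z)-|u|\big|\le n$. Then $|e^{2\pi\ii\theta_h\delta}-1|<1$ for every $h$, which means that
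\[
\operatorname{dist}(\theta_h\delta,\mathbb Z)<1/6 .
\]
Since $\theta_H\delta\le1/4$, this forces $\theta_H\delta<1/6$. If $h\ge1$ and $\theta_h\delta<1/6$, then $\theta_{h-1}\delta<1/3$, which in turn forces $\theta_{h-1}\delta<1/6$. By induction, $\delta<1/(6\theta_0)$. Together with \eqref{eq:fail}, this shows that
\begin{equation}\label{eq:mse}
\E_u\big(J(\mathbf z)-|u|\big)^2\le(6\theta_0)^{-2}+4 .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:counter}}

For $0\le j\le n$, define the random function
\[
F_j(u)=\sum_{\substack{\mathbf z\text{ admissible}\\ J(\mathbf z)=j}}e^{\Xi(\mathbf z)+\langle V(\mathbf z),u\rangle}.
\]
Almost surely these sums converge and are not all zero. The vector $V(\mathbf z)$ takes finitely many values, and they lie in $[-\beta,\beta]^n$ for admissible $\mathbf z$. So the $F_j$ have the required form.

The ratio $F_j(u)/\sum_lF_l(u)$ is the probability of $\{J=j\}$ under $G_u$ conditioned on admissibility. Conditioning on an event changes the mean of a $[0,n^2]$-valued variable by at most $n^2$ times the probability of the complement. Averaging over the processes and using \eqref{eq:bad} and \eqref{eq:mse}, we obtain, for every $u$,
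\[
\E\,\frac{\sum_j(j-|u|)^2F_j(u)}{\sum_jF_j(u)}\le(6\theta_0)^{-2}+5 .
\]
Integrate this bound against $\sigma$. For some realization of the processes, the left-hand side of \eqref{eq:counter} is then at most $(6\theta_0)^{-2}+5$. By \eqref{eq:param}, this is at most $e^{C_\beta\sqrt{\log n}}$ for a suitable $C_\beta$. \qed

\section{Optimality of the Comparison Constant}\label{app:constant}

We prove Proposition~\ref{prop:constant}. Let $L_0$ be the birth and death generator on $\{1,\dots,n\}$ with birth rate $c>0$ and death rate $\delta>0$, and let $\mu_0$ be its reversible law. On $S=\{1,\dots,n\}\times\{\pm1\}$, let $L$ consist of two copies of $L_0$, with additional jumps at rate $\kappa$ between $(1,1)$ and $(1,-1)$. It is reversible for $\mu(x,s)=\mu_0(x)/2$. The kernel $K=(I-L)^{-1}$ is Markov and positive. Moreover $LK=K-I\le K$, so \eqref{eq:harnack} holds with $\Lambda=1$.

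On functions even in $s$, $L$ acts as $L_0$. On functions odd in $s$, it acts as $L_0-2\kappa E$, where $E$ is multiplication by $\one_{\{1\}}$. First-order perturbation of the simple eigenvalue $0$ of $L_0$ gives
\[
\lambda=2\kappa\mu_0(1)+O(\kappa^2),\qquad\kappa\to0 .
\]
Put $G_\kappa=(I-L_0+2\kappa E)^{-1}$. Apply Lemma~\ref{lem:test} with $w(x,s)=\one_{\{n\}}(x)$, $\psi(x,s)=s$, and $\varphi=K(w\psi)/Kw$. By the resolvent identity,
\[
\varphi(x,s)=s\,\frac{G_\kappa(x,n)}{G_0(x,n)}
=s\Big(1-2\kappa\frac{G_0(x,1)G_0(1,n)}{G_0(x,n)}\Big)+O(\kappa^2).
\]
Hence $\Var_\mu(\varphi)=1+O(\kappa)$. Since $\varphi$ is the conditional mean of $\psi$ and $\psi^2=1$, the right-hand side in Lemma~\ref{lem:test} equals $1-\E_\mu[\varphi^2]$. Using $\mu_0(x)G_0(x,1)=\mu_0(1)G_0(1,x)$, we get
\[
\gamma_*\le4\kappa\mu_0(1)\Theta+O(\kappa^2),\qquad
\Theta=\sum_{x=1}^nG_0(1,x)\frac{G_0(1,n)}{G_0(x,n)} .
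\]
Therefore $\limsup_{\kappa\to0}\gamma_*(\lambda+1)/\lambda\le2\Theta$.

It remains to make $\Theta$ close to $1/2$. Put $z=c/(c+1)$. As $\delta\to0$, $G_0$ converges to the resolvent of the pure birth chain. Thus $G_0(x,n)\to z^{n-x}$, and $G_0(1,x)\to(1-z)z^{x-1}$ for $x<n$. It follows that
\[
\Theta\longrightarrow(1-z)\sum_{x=1}^{n-1}z^{2(x-1)}+z^{2(n-1)}\le\frac1{1+z}+z^{2(n-1)} .
\]
Choosing first $c$ large, then $n$ large, then $\delta$ small, and finally $\kappa$ small proves the proposition. \qed

\end{document}
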